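\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\RR}{\mathcal R}
\newcommand{\UU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Null controllability for the singular heat equation with non-decaying memory: an exact criterion for space-independent kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-dimensional heat equation with an inverse-square potential $\mu/x^2$, $\mu\le 1/4$, and a memory term, controlled from a finite union of intervals. For bounded kernels $a(t,s)$ independent of the space variable, we give a necessary and sufficient condition for null controllability. It does not involve $\mu$, and it sees the control region only through the largest distance of a point from it. The criterion persists under space-dependent perturbations whose weighted time integrals are exponentially small. This extends a theorem of Allal, Fragnelli and Salhi, and covers kernels which do not decay at the final time, including nonzero convolution kernels and oscillating space-dependent kernels.
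\end{abstract}

\section{Introduction}

This paper is concerned with the control system
\begin{equation}\label{P}
\begin{cases}
y_t-y_{xx}-\dfrac{\mu}{x^2}y=\displaystyle\int_0^t a(t,s,x)y(s,x)\,ds+1_\omega u,&(t,x)\in Q,\\
y(t,0)=y(t,1)=0,&t\in(0,T),\\
y(0,x)=y_0(x),&x\in(0,1).
\end{cases}
\end{equation}
Here $T>0$, $Q=(0,T)\times(0,1)$, $\mu\le1/4$, and $\omega\subset(0,1)$ is open and nonempty. The kernel $a$ is real and belongs to $L^\infty(\Delta\times(0,1))$, where $\Delta=\{(t,s):0<s<t<T\}$. We call \eqref{P} \emph{null controllable} if for each $y_0\in L^2(0,1)$ some $u\in L^2(Q)$ gives $y(T)=0$. Nothing is required after time $T$.

Equations of this type describe diffusion in materials whose response depends on their past \cite{Pr}. Without memory, \eqref{P} is null controllable for all $\mu\le1/4$ \cite{VZ}. With memory and a fixed control region, most known results are negative. We refer to \cite{GI,ZG} for constant kernels and to \cite{HP} for smooth convolution kernels. Recently, Souza and Vanlaere \cite{SV} gave a hierarchy of sufficient conditions for the failure of null controllability when $\mu=0$ and $a(t,s,x)$ is smooth. Controllability can be recovered by moving the control region, see \cite{CZZ,WZZ}.

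The positive results for a fixed region rely on fast decay of the kernel at the final time. Following Tao and Gao \cite{TG}, Allal, Fragnelli and Salhi \cite{AFS} proved that \eqref{P} is null controllable if
\begin{equation}\label{old}
e^{C_0/(T-t)^k}a\in L^\infty ,
\end{equation}
where $C_0$ and $k>2$ come from a Carleman weight. The degenerate case is treated in \cite{AF}. Many kernels are covered neither by \eqref{old} nor by the negative results. For instance, no nonzero convolution kernel satisfies \eqref{old}.

Our purpose is to replace \eqref{old} by a condition which is also necessary. For $b\in L^\infty(\Delta)$ and $\lambda\in\mathbb C$, let $p_b(\cdot,\lambda)$ solve the scalar problem
\begin{equation}\label{p}
-p'(s)+\lambda p(s)=\int_s^T b(t,s)p(t)\,dt,\quad 0<s<T,\qquad p(T)=1,
\end{equation}
and put $L(\omega)=\max_{x\in[0,1]}\dist(x,\omega)<1$. Suppose that $a=b(t,s)$ and that $\omega$ is a finite union of intervals which is not dense. We prove that \eqref{P} is null controllable \emph{if and only if}
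\begin{equation}\label{crit}
\sup_{K\ge1}\frac1K\int_0^K\kappa^2e^{2L\kappa}\,p_b(0,\kappa^2)^2\,d\kappa<\infty
\end{equation}
holds with $L=L(\omega)$. No regularity, sign or convolution structure is assumed. To our knowledge, no such characterization was known, even for $\mu=0$. Our main result, Theorem \ref{main}, gives the same equivalence for space-dependent kernels which are close, in the sense of \eqref{H}, to a space-independent one on each uncontrolled interval.

It follows that decay as $t\to T$ is only one of several mechanisms leading to null controllability. For $\omega$ as above and $L=L(\omega)$, we obtain the following.
\begin{itemize}
\item \emph{Decay at the initial time.} The kernel $\exp\big(-\frac{\ell_0^2}{4s}-\frac{\ell_1^2}{4(T-t)}\big)$, with $\ell_0,\ell_1\ge0$, gives null controllability exactly when $\ell_0+\ell_1\ge L$. The kernel $s^{-\beta}e^{-L^2/(4s)}$, which is constant in $t$, does so exactly when $\beta\le5/2$.
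\item \emph{Oscillation.} Null controllability holds for $a=\sin\big(\frac1{T-t}\big)g(s,x)$, where $g$ is any bounded measurable function vanishing for $s$ near $T$.
\item \emph{Cancellation.} Every bounded function $M$ can be modified on an arbitrarily short interval $(T-\delta,T)$ so that $M(t-s)$ gives null controllability.
\end{itemize}
The theorem of \cite{AFS} is contained in the case $b=0$, see Corollary \ref{cor1}.

We do not use Carleman estimates. As Halanay and Pandolfi \cite{HP} did for smooth convolution kernels, we turn the problem into a reachability question for the equation without memory. The main work is then to determine exactly which functions of the operator map $L^2(0,1)$ into the reachable space. Spectral conditions for reachability go back to Fattorini and Russell \cite{FR}; see \cite{EZ} for the sharp exponential rate and \cite{CMV} for Bessel expansions. For $\mu=0$ and boundary controls, the reachable space is described by holomorphic extension in \cite{DE,HO}. We need matching bounds down to the power of the frequency, in the presence of the singularity, and we prove them directly. Space-dependent terms are handled by compactness and uniqueness in the reachable space, a strategy used for other perturbations in \cite{ELT}; see also \cite{Ol}.

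Section \ref{S2} deals with the equation without memory. In Section \ref{S3} we prove the main theorem and derive its consequences.

Throughout, $C$ and $c$ are positive constants whose values may change. We write $H=L^2(0,1)$, with norm $\|\cdot\|$ and bilinear pairing $\langle\cdot,\cdot\rangle$. A subscript $\omega$ indicates integration over $\omega$ only. States and controls are real, while auxiliary functions may be complex.

\section{Singular heat equation without memory}\label{S2}

In this section $\omega=(0,1)\setminus I$, where $I\subsetneq[0,1]$ is a closed interval of positive length. Let $x_*$ be the point of $I$ farthest from $\omega$, and $L=\dist(x_*,\omega)\in(0,1)$. Thus $x_*$ is $0$, $1$ or the midpoint of $I$, and $I=[0,1]\cap[x_*-L,x_*+L]$.

\subsection{Functional framework}

Set $\nu=\sqrt{1/4-\mu}$ and $\mathcal D=\partial_x-(\nu+\frac12)/x$. For $y\in C_c^\infty(0,1)$ one has $\int_0^1(y_x^2-\mu y^2/x^2)\,dx=\|\mathcal Dy\|^2$. Let $V$ be the completion of $C_c^\infty(0,1)$ for this norm, and let $A=-\partial_x^2-\mu/x^2$ be the associated self-adjoint operator. It is positive and has compact resolvent. Its eigenvalues and orthonormal eigenfunctions are
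\[
\lambda_n=k_n^2,\qquad \phi_n(x)=\gamma_n\psi(k_nx),\qquad \psi(z)=\sqrt{\pi z/2}\,J_\nu(z),
\]
where $2<k_1<k_2<\cdots$ are the positive zeros of $J_\nu$ and $\gamma_n>0$; see \cite{VaZ,MV}.

We use the following classical facts \cite{Wa}. First, $k_n-\pi n$ has a finite limit and $\gamma_n\to\sqrt2$. Next, $z^{-\nu-1/2}\psi(z)$ is even and entire, $\psi>0$ on $(0,1]$, and $\psi(z)=\cos(z-\frac{\pi\nu}2-\frac\pi4)+O(1/z)$ as $z\to+\infty$. Finally,
\begin{equation}\label{bessel}
|\psi(z)|\le Ce^{|\im z|},\qquad|\psi'(z)|\le C(1+|z|^{-1/2})e^{|\im z|}\qquad(\re z\ge0,\ z\ne0).
\end{equation}

We also need finite speed of propagation, and recall the usual weighted energy proof.

\begin{lemma}\label{speed}
If $f\in H$ vanishes outside a closed set $E$, then $\cos(\sigma\sqrt A)f$ vanishes on $\{x:\dist(x,E)>|\sigma|\}$.
\end{lemma}

\begin{proof}
By approximation we may take $f\in C_c^\infty(0,1)$. Let $w(\sigma)=\cos(\sigma\sqrt A)f$ and $h=e^{\gamma\dist(\cdot,E)}$, $\gamma>0$. Multiplication by $h$ preserves $V$, and $\mathcal D(hy)=h\mathcal Dy+h'y$. Hence $e(\sigma)=\int_0^1h\,(w_\sigma^2+(\mathcal Dw)^2)\,dx$ satisfies
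\[
|e'(\sigma)|=2|\langle h'w_\sigma,\mathcal Dw\rangle|\le\gamma e(\sigma).
\]
So $e(\sigma)\le e^{\gamma|\sigma|}\|\mathcal Df\|^2$. Letting $\gamma\to\infty$ gives $w_\sigma=0$, and then $w=0$, where $\dist(x,E)>|\sigma|$.
\end{proof}

Let $\UU=L^2((0,T)\times\omega)$ and
\[
\Gamma v=\int_0^Te^{-\sigma A}1_\omega v(\sigma)\,d\sigma,\qquad(\Gamma^*z)(\sigma)=(e^{-\sigma A}z)|_\omega .
\]
The reachable space is $\RR=\Gamma\UU$. It is a Hilbert space, continuously embedded in $H$, for the norm $\|f\|_\RR=\min\{\|v\|_\UU:\Gamma v=f\}$. By the Riesz theorem, for $f\in H$,
\begin{equation}\label{dual}
f\in\RR\text{ and }\|f\|_\RR\le C_1\iff|\langle f,z\rangle|\le C_1\|\Gamma^*z\|_\UU\quad\forall z\in H.
\end{equation}

\subsection{A biorthogonal family}

We follow the moment method of \cite{FR}. The required entire functions are built here from solutions of the differential equation on $I$, in place of infinite products.

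\begin{lemma}\label{entire}
Fix an integer $N\ge\nu+1$. There are entire functions $U_n:\mathbb C\to L^2(\omega)$ such that $\langle U_n(k_m),\phi_m\rangle_\omega=\delta_{nm}$ and
\begin{equation}\label{Un}
\|U_n(\kappa)\|_\omega\le Ck_n^{1/2}\Big(1+\frac{|\kappa|}{k_n}\Big)^{N+1}e^{(L+1/k_n)|\im\kappa|},\qquad\kappa\in\mathbb C,
\end{equation}
with $C$ independent of $n$. On the rays $\arg\kappa=\pm\pi/4$, the factor $k_n^{1/2}$ can be replaced by $k_n^{-1/2}$.
\end{lemma}

\begin{proof}
Write $k=k_n$ and $\varrho=|\kappa|/k$. Choose $\delta\in(0,1)$ so that $\tilde I=[0,1]\cap[x_*-L-\delta,x_*+L+\delta]$ contains no endpoint of $[0,1]$ different from $x_*$. Take a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta/2,\infty)$, and set $\chi(x)=\chi_0(k(|x-x_*|-L))$. Then $\chi=1$ on $I$, $\|\chi'\|\le Ck^{1/2}$ and $\|\chi''\|\le Ck^{3/2}$.

We define a solution $\Psi(\kappa,\cdot)$ of $-\Psi''-\mu\Psi/x^2=\kappa^2\Psi$ on $\tilde I$. If $x_*=0$, let $\Psi=\gamma_n(k/\kappa)^{\nu+1/2}\psi(\kappa x)$. Otherwise, let $\Psi$ have the same Cauchy data as $\phi_n$ at $x_*$. In both cases $\Psi$ is even and entire in $\kappa$, and $\Psi(\pm k,\cdot)=\phi_n$. Put $Y=\Psi-\phi_n$. We claim that, on the support of $\chi'$,
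\begin{equation}\label{Y}
|Y|+k^{-1}|Y'|\le C(\varrho+\varrho^{-N})e^{(L+1/k)|\im\kappa|}.
\end{equation}
On this set $L\le|x-x_*|\le L+1/k$, and $|\phi_n|+k^{-1}|\phi_n'|\le C$ by \eqref{bessel}. If $x_*=0$, the claim follows from \eqref{bessel}. If $x_*>0$, the potential is bounded on $\tilde I$. The solutions $y_1,y_2$ with Cauchy data $(1,0)$ and $(0,1)$ at $x_*$ then satisfy \cite[Chapter 1]{PT}
\[
|y_1|+(1+|\kappa|)^{-1}|y_1'|+(1+|\kappa|)|y_2|+|y_2'|\le Ce^{|\im\kappa||x-x_*|}.
\]
Since $|\phi_n(x_*)|\le C$ and $|\phi_n'(x_*)|\le Ck$, we obtain \eqref{Y} again.

Now let $W=\phi_n+\chi Y$ and
\[
X(\kappa)=\frac{-W''-\mu W/x^2-\kappa^2W}{k^2-\kappa^2}=(1-\chi)\phi_n-\frac{\chi''Y+2\chi'Y'}{k^2-\kappa^2}.
\]
The last expression is entire in $\kappa$ and vanishes on $I$. We have $W(1)=0$. Near $0$, both $W$ and $\phi_m$ are $x^{\nu+1/2}$ times a smooth even function, so their Wronskian tends to $0$. Integration by parts gives
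\[
\langle X(\kappa),\phi_m\rangle_\omega=\frac{k_m^2-\kappa^2}{k^2-\kappa^2}\langle W,\phi_m\rangle .
\]
Since $W=\phi_n$ for $\kappa=k$, this equals $\delta_{nm}$ at $\kappa=k_m$.

Set $U_n(\kappa)=(\kappa/k)^NX(\kappa)$. By \eqref{Y},
\[
\|U_n(\kappa)\|_\omega\le\varrho^N+C\frac{k^{3/2}(1+\varrho)^{N+1}}{|k^2-\kappa^2|}e^{(L+1/k)|\im\kappa|}.
\]
Outside the unit discs centred at $\pm k$ we have $|k^2-\kappa^2|\ge k$, which gives \eqref{Un} there. The maximum principle gives it inside these discs. On the two rays, $|k^2-\kappa^2|\ge k^2$ and $\varrho\le Ck^{-1}e^{L|\im\kappa|}$. The last assertion follows.
\end{proof}

Let $B_j=\{n:2^j\le k_n<2^{j+1}\}$, $j\ge1$.

\begin{proposition}\label{reach}
For every real sequence $(f_n)$,
\begin{equation}\label{Rnorm}
\Big\|\sum_nf_n\phi_n\Big\|_\RR^2\le C\sum_j\Big(\sum_{n\in B_j}k_n^{1/2}e^{Lk_n}|f_n|\Big)^2,
\end{equation}
and the series converges in $\RR$ whenever the right-hand side is finite.
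\end{proposition}

\begin{proof}
For $\re\lambda\ge0$ let $\kappa=\sqrt\lambda$, so that $|\im\kappa|\le\re\kappa$ and $|\kappa|\le\sqrt2\re\kappa$. Define
\[
\hat v_n(\lambda)=e^{-(L+2/k_n)(\kappa-k_n)}U_n(\kappa).
\]
By Lemma \ref{entire}, $\|\hat v_n(\lambda)\|_\omega\le Ck_n^{1/2}e^{Lk_n}e^{-|\kappa|/(2k_n)}$, and $k_n^{1/2}$ can be replaced by $k_n^{-1/2}$ when $\lambda$ is imaginary. By the Paley--Wiener theorem, $\hat v_n$ is the Laplace transform of some $v_n\in L^2((0,\infty)\times\omega)$. We have
\begin{equation}\label{biorth}
\int_0^\infty\langle v_n(t),e^{-tA}z\rangle_\omega\,dt=\langle z,\phi_n\rangle,\qquad z\in H,
\end{equation}
because this holds for each $z=\phi_m$. By Plancherel's identity, the modulus of the scalar product of $v_n$ and $v_m$ is at most
\[
C\frac{e^{L(k_n+k_m)}}{\sqrt{k_nk_m}}\int_0^\infty e^{-\frac r2(\frac1{k_n}+\frac1{k_m})}r\,dr
\le C\sqrt{k_nk_m}\,e^{L(k_n+k_m)}\frac{k_nk_m}{(k_n+k_m)^2}.
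\]
The last fraction is at most $2^{1-|i-j|}$ for $n\in B_i$ and $m\in B_j$. Hence, for finite sums, $\|\sum f_nv_n\|_{L^2}^2$ is bounded by the right-hand side of \eqref{Rnorm}. By \eqref{dual} and \eqref{biorth}, it remains to show that
\begin{equation}\label{finite}
\mathcal O(z)^2:=\int_0^\infty\|e^{-tA}z\|_\omega^2\,dt\le C\|\Gamma^*z\|_\UU^2 .
\end{equation}

From \eqref{biorth} we get $|\langle z,\phi_n\rangle|\le Ck_n^{1/2}e^{Lk_n}\mathcal O(z)$. Therefore
\begin{equation}\label{cu}
c\|e^{-TA/2}z\|^2\le\mathcal O(z)^2\le\|\Gamma^*z\|_\UU^2+C\|e^{-TA}z\|^2 .
\end{equation}
If \eqref{finite} fails, there are $z_i$ with $\mathcal O(z_i)=1$ and $\Gamma^*z_i\to0$. Along a subsequence, $e^{-TA/2}z_i$ converges weakly to some $z$, and $e^{-TA}z_i\to e^{-TA/2}z$ strongly. By \eqref{cu}, $z\ne0$. On the other hand, $e^{-tA}z$ vanishes on $\omega$ for $0<t<T/2$, and so for all $t>0$ by analyticity. This contradicts \eqref{biorth}.
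\end{proof}

\subsection{Multipliers with values in the reachable space}

The next theorem is the source of the criterion \eqref{crit}.

\begin{theorem}\label{mult}
Let $\Phi$ be entire, real on $\R$, and bounded on $\{\re\lambda\ge0\}$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Phi(A)H\subset\RR$;
\item[(ii)] $\sup_j\sum_{n\in B_j}k_ne^{2Lk_n}\Phi(\lambda_n)^2<\infty$;
\item[(iii)] $\sup_{K\ge1}K^{-1}\int_0^K\kappa^2e^{2L\kappa}\Phi(\kappa^2)^2\,d\kappa<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
That (ii) implies (i) follows from \eqref{Rnorm} and the Cauchy--Schwarz inequality on each $B_j$.

\medskip\noindent\textbf{Step 1: (i) implies (ii).}
By the closed graph theorem and \eqref{dual},
\begin{equation}\label{obs}
\|\Phi(A)z\|\le C\|\Gamma^*z\|_\UU,\qquad z\in H.
\end{equation}
Let $j$ be large, $\eps=2^{-j-1}\le L/4$ and $d=L-2\eps$. Let $f_\pm$ be the restriction to $(0,1)$ of $\eps^{-1/2}1_{\{0<\pm(x-x_*)<\eps\}}$. We test \eqref{obs} with
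\[
z=A\cosh(d\sqrt A)e^{-\delta A}f_\pm,\qquad0<\delta<1 .
\]
We use Kannai's transmutation formula \cite{Ka} with a complex shift, in the spirit of \cite{EZ}. With $g(t,\zeta)=(4\pi t)^{-1/2}e^{-\zeta^2/(4t)}$, the Fourier transform of the Gaussian gives
\[
A\cosh(d\sqrt A)e^{-tA}f_\pm=-\int_\R\partial_tg(t,\sigma+id)\cos(\sigma\sqrt A)f_\pm\,d\sigma .
\]
By Lemma \ref{speed}, only $|\sigma|=L-\eps+h$ with $h\ge0$ contributes on $\omega$. For these $\sigma$ we have $\sigma^2-d^2\ge L(\eps+h)$. Thus, for $0<t\le T+1$, the $L^2(\omega)$ norm of this function is at most
\[
Ct^{-5/2}\int_0^\infty(1+h^2)e^{-L(\eps+h)/(4t)}\,dh\le Ct^{-3/2}e^{-L\eps/(4t)} .
\]
Consequently $\|\Gamma^*z\|_\UU^2\le C\eps^{-2}$, uniformly in $\delta$. For $n\in B_j$ we have $1/2\le k_n\eps<1$, and so $\cosh(dk_n)\ge ce^{Lk_n}$. Letting $\delta\to0$ in \eqref{obs}, we find
\begin{equation}\label{test}
\sum_{n\in B_j}e^{2Lk_n}\Phi(\lambda_n)^2\big(\langle f_+,\phi_n\rangle^2+\langle f_-,\phi_n\rangle^2\big)\le C\eps^2 .
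\end{equation}

We claim that the bracket is at least $c\eps$ for large $j$. If $x_*=0$, this holds because $\psi>0$ on $(0,1]$. If $0<x_*<1$, set $\theta_n=k_nx_*-\frac{\pi\nu}2-\frac\pi4$ and $\beta_n=k_n\eps/2\in[\frac14,\frac12)$. The asymptotics of $\psi$ give
\[
\eps^{-1/2}\langle f_\pm,\phi_n\rangle=\gamma_n\frac{\sin\beta_n}{\beta_n}\cos(\theta_n\pm\beta_n)+O(\eps),
\]
and $\cos^2(\theta_n+\beta_n)+\cos^2(\theta_n-\beta_n)\ge1-\cos\frac12$. If $x_*=1$, the same formula holds for $f_-$. In that case $\phi_n(1)=0$ gives $\cos\theta_n=O(\eps)$, so $|\cos(\theta_n-\beta_n)|\ge c$. This proves the claim, and (ii) follows from \eqref{test}.

\medskip\noindent\textbf{Step 2: (ii) is equivalent to (iii).}
Put $k_0=0$ and $k_{-n}=-k_n$. This sequence is separated and $k_n-\pi n$ is bounded. We use two theorems of Duffin and Schaeffer on entire functions $E$ of exponential type at most $L'<1$. If $E$ is bounded on $\{k_n\}$, then it is bounded on $\R$ \cite{DS1}. If $E\in L^2(\R)$, then \cite{DS2}
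\begin{equation}\label{DS}
c\sum_{n\in\mathbb Z}|E(k_n)|^2\le\int_\R|E|^2\le C\sum_{n\in\mathbb Z}|E(k_n)|^2,
\end{equation}
with constants independent of $E$. If the sum is finite, we may apply \eqref{DS} to $E(\kappa)\sin(\eps\kappa)/(\eps\kappa)$, with a slightly larger $L'$, and let $\eps\to0$. So \eqref{DS} holds in $[0,\infty]$ without assuming $E\in L^2(\R)$.

Fix $L'\in(L,1)$. For $K\ge1$ set $G_K(\kappa)=\kappa e^{(L-1/K)\kappa}\Phi(\kappa^2)$. All constants below are independent of $K$. On the sector $|\im\kappa|\le\re\kappa$ we have $|G_K|\le C|\kappa|e^{L\re\kappa}$. Let
\[
\chi(\kappa)=\chi_1(\re\kappa+\im\kappa)\,\chi_1(\re\kappa-\im\kappa),
\]
where $\chi_1$ is smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $\bar\partial\chi$ is bounded and supported in $\{0\le\re\kappa-|\im\kappa|\le1\}$. On this set $|\cos L'\kappa|\ge ce^{L'\re\kappa}$. Therefore $q=G_K\bar\partial\chi/\cos L'\kappa$ is smooth and $|q|\le Ce^{-c|\kappa|}$. Its Cauchy transform $h=q*\frac1{\pi\kappa}$ satisfies $\bar\partial h=q$ and $|h|\le C/(1+|\kappa|)$.

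It follows that $E=\chi G_K-h\cos L'\kappa$ is entire, of type at most $L'$, and
\[
|E(\kappa)-1_{\{\kappa>0\}}G_K(\kappa)|\le C/(1+|\kappa|),\qquad\kappa\in\R .
\]
By \eqref{DS}, the quantities $1+\sum_{n\ge1}G_K(k_n)^2$ and $1+\int_0^\infty G_K^2$ are comparable.

Both have the form $1+\int e^{-2\kappa/K}\,d\mathfrak m(\kappa)$, where $\mathfrak m$ is a positive measure on $(0,\infty)$, finite on bounded sets and independent of $K$. Such an integral is $O(K)$ if and only if $\mathfrak m((0,K])=O(K)$, that is, if and only if $\mathfrak m([2^j,2^{j+1}))=O(2^j)$. For the sum this is (ii), and for the integral it is (iii).
\end{proof}

\subsection{A unique continuation property}

Elements of the dual of $\RR$ may have exponentially growing Fourier coefficients. We shall need the following uniqueness result for such data. Its proof adapts the classical Fabry--P\'olya argument on singularities of Dirichlet series.

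\begin{proposition}\label{UC}
Let $(c_n)$ satisfy $\xi:=\limsup k_n^{-1}\log|c_n|<\infty$, and put $\xi_+=\max(\xi,0)$ and $Z(t)=\sum c_ne^{-\lambda_nt}\phi_n$. Assume that
\[
\|Z(t)\|_\omega\le Ce^{-h/(4t)}\quad(0<t<T),\qquad\text{where }h>0\text{ and }h+\xi_+^2>L^2 .
\]
Then $c_n=0$ for all $n$.
\end{proposition}

\begin{proof}
The function
\[
F(\zeta)=\frac\zeta{\sqrt{4\pi}}\int_0^\infty t^{-3/2}e^{-\zeta^2/(4t)}Z(t)|_\omega\,dt
\]
is odd and holomorphic in $\Omega=\{(\im\zeta)^2<h+(\re\zeta)^2\}$. For real $\zeta>\xi_+$, termwise integration gives
\begin{equation}\label{dir}
F(\zeta)=\sum_nc_ne^{-\zeta k_n}\phi_n|_\omega .
\end{equation}
This identity extends to the connected set $\Omega\cap\{\re\zeta>\xi\}$.

Suppose that $\xi\ge0$. Since $h+\xi^2>L^2$, there is $\eps>0$ such that $\Omega$ contains the half-strip $\{\re\zeta\ge\xi-\eps,\ |\im\zeta|\le L+\eps\}$. Let $\eps'=\eps/(2N+4)$ and
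\[
\hat w_n(\kappa)=\Big(\frac{\sin\eps'(\kappa-k_n)}{\eps'(\kappa-k_n)}\Big)^{N+2}U_n(\kappa).
\]
By \eqref{Un}, for large $n$ this function has type at most $L+\eps$, and its $L^2(\R;L^2(\omega))$ norm is at most $Ck_n^{1/2}$. Hence $\hat w_n(\kappa)=\int_{-L-\eps}^{L+\eps}e^{-i\sigma\kappa}w_n(\sigma)\,d\sigma$ with $\|w_n\|_{L^2}\le Ck_n^{1/2}$. By \eqref{dir} and biorthogonality, for real $\zeta>\xi$,
\[
c_ne^{-\zeta k_n}=\int_{-L-\eps}^{L+\eps}\langle w_n(\sigma),F(\zeta+i\sigma)\rangle_\omega\,d\sigma .
\]
Both sides are analytic in $\zeta$, so the identity holds at $\zeta=\xi-\eps$. This gives $|c_n|\le Ck_n^{1/2}e^{(\xi-\eps)k_n}$, contrary to the definition of $\xi$.

Thus $\xi<0$, and \eqref{dir} holds near $0$. Since $F$ is odd, $\sum c_n\cos(k_n\sigma)\phi_n|_\omega=0$ for small real $\sigma$, and then for all real $\sigma$ by analyticity. Taking the mean value over $\R$ against $\cos(k_n\sigma)$, we get $c_n\phi_n|_\omega=0$. Finally, $\phi_n|_\omega\ne0$ by Lemma \ref{entire}.
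\end{proof}

\section{Singular heat equation with memory}\label{S3}

For $y_0\in H$ and $u\in L^2(Q)$, problem \eqref{P} has a unique solution $y\in C([0,T];H)\cap L^2(0,T;V)$, see \cite[Proposition 3.1]{AFS}. Duhamel's formula and Gronwall's lemma give
\begin{equation}\label{wp}
\sup_{t\in[0,T]}\|y(t)\|\le C\big(\|y_0\|+\|1_\omega u\|_{L^1(0,T;H)}\big).
\end{equation}
If $y_0=0$, the map $u\mapsto y$ is bounded into $H^1(0,T;H)\cap L^2(0,T;D(A))$ by maximal regularity. It is therefore compact into $L^2(Q)$, by the Aubin--Lions theorem.

Let $\omega$ be a nonempty finite union of open intervals which is not dense in $(0,1)$. A \emph{gap} is a connected component $I$ of $[0,1]\setminus\omega$ of positive length. Its \emph{depth} is $L_I=\max_{x\in I}\dist(x,\omega)$. Set
\[
m_\ell(\tau,\lambda)=\sup_{0<\sigma\le\tau}e^{-\lambda\sigma-\ell^2/(4\sigma)} .
\]
We assume that for each gap $I$ there are $b_I\in L^\infty(\Delta)$, $\ell_I>L_I$ and $C>0$ such that
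\begin{equation}\label{H}
\Big|\int_s^T\big(a(t,s,x)-b_I(t,s)\big)p_{b_I}(t,\lambda)\,dt\Big|\le Cm_{\ell_I}(T-s,\lambda)
\end{equation}
for all $\lambda\ge0$ and a.e. $(s,x)\in(0,T)\times I$.

\begin{remark}
If $a$ is independent of $x$ on each gap, \eqref{H} holds trivially with $b_I=a$. In general, \eqref{H} says that $p_{b_I}$ solves \eqref{p} with the frozen kernel $a(\cdot,\cdot,x)$, up to an exponentially small error. No condition is imposed on $a$ inside $\omega$.
\end{remark}

\begin{theorem}[Main result]\label{main}
Let $\mu\le1/4$, let $\omega$ be a nonempty, non-dense finite union of open intervals, and let $a\in L^\infty(\Delta\times(0,1))$ satisfy \eqref{H}. Then \eqref{P} is null controllable if and only if, for every gap $I$,
\[
\sup_{K\ge1}\frac1K\int_0^K\kappa^2e^{2L_I\kappa}\,p_{b_I}(0,\kappa^2)^2\,d\kappa<\infty .
\]
In particular, if $a=b(t,s)$ with $b\in L^\infty(\Delta)$ arbitrary, null controllability is equivalent to \eqref{crit} with $L=L(\omega)$.
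\end{theorem}

We begin with a representation of $p_b$. Formulas of this kind are classical in the inverse spectral theory of integro-differential operators \cite{Yu}, and the convolution case appears in \cite{HP}.

\begin{lemma}\label{transf}
For $b\in L^\infty(\Delta)$ there is a bounded Borel function $P$, independent of $\lambda$, such that
\begin{equation}\label{rep}
p_b(T-\tau,\lambda)=e^{-\lambda\tau}+\int_0^\tau P(\tau,\sigma)e^{-\lambda\sigma}\,d\sigma,\qquad0\le\tau\le T .
\end{equation}
If $b(t,s)=M(t-s)$, then $P(\tau,\sigma)=\sum_{j\ge1}\frac{\sigma^j}{j!}M^{*j}(\tau-\sigma)$, where $M^{*j}$ is the $j$-th convolution power.
\end{lemma}

\begin{proof}
Take a bounded Borel representative of $b$ and let $\tilde b(\tau,\rho)=b(T-\rho,T-\tau)$. Picard iteration gives $p_b(T-\tau,\lambda)=\sum_{j\ge0}q_j(\tau)$, with $q_0(\tau)=e^{-\lambda\tau}$ and
\[
q_{j+1}(\tau)=\int_0^\tau e^{-\lambda h}\int_0^{\tau-h}\tilde b(\tau-h,\rho)q_j(\rho)\,d\rho\,dh .
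\]
By Fubini's theorem, $q_j(\tau)=\int_0^\tau P_j(\tau,\sigma)e^{-\lambda\sigma}\,d\sigma$ for $j\ge1$, where
\begin{align*}
P_1(\tau,\sigma)&=\int_0^\sigma\tilde b(\tau-h,\sigma-h)\,dh,\\
P_{j+1}(\tau,\sigma)&=\int_0^\sigma\!\int_{\sigma-h}^{\tau-h}\tilde b(\tau-h,\rho)P_j(\rho,\sigma-h)\,d\rho\,dh .
\end{align*}
By induction, $|P_j|\le\|b\|_\infty^j\frac{\sigma^j}{j!}\frac{(\tau-\sigma)^{j-1}}{(j-1)!}$. In the convolution case the same induction gives $P_j=\frac{\sigma^j}{j!}M^{*j}(\tau-\sigma)$. We take $P=\sum_{j\ge1}P_j$.
\end{proof}

When there is a single gap, we can identify all the data which can be steered to zero.

\begin{proposition}\label{onegap}
Let $\omega=(0,1)\setminus I$ be as in Section \ref{S2}, and assume \eqref{H} with $b_I=b$ and $\ell_I=\ell>L$. Then the set of states which \eqref{P} reaches from $0$ at time $T$ is $\RR$. Moreover, $y_0\in H$ can be steered to $0$ if and only if $p_b(0,A)y_0\in\RR$.
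\end{proposition}

\begin{proof}
Changing $a$ on $\omega$ only adds an $L^2$ term to the control, and leaves the set of controlled trajectories unchanged. So we may assume that $a=b$ on $\omega$.

\medskip\noindent\textbf{Step 1: a formula for the final state.}
Multiply the equation for $\langle y(t),\phi_n\rangle$ by $p_b(t,\lambda_n)$ and integrate over $(0,T)$. The terms containing $b$ cancel by \eqref{p}. Using \eqref{rep}, we obtain
\begin{equation}\label{yT}
y(T)=p_b(0,A)y_0+\Gamma\mathcal Su+\mathcal Ky,
\end{equation}
where
\begin{align*}
(\mathcal Su)(\sigma)&=u(T-\sigma)+\int_\sigma^TP(\tau,\sigma)u(T-\tau)\,d\tau,\\
\langle\mathcal Ky,\phi_n\rangle&=\int_0^T\!\!\int_I\Big(\int_s^T(a-b)(t,s,x)\,p_b(t,\lambda_n)\,dt\Big)y(s,x)\phi_n(x)\,dx\,ds .
\end{align*}
Up to time reversal, $\mathcal S$ is the identity plus a Volterra operator with bounded kernel. Hence it is invertible on $\UU$ and on $L^1(0,T;L^2(\omega))$. Also, if $v=0$ on $(\tau,T)$, then $\mathcal S^{-1}v=0$ on $(0,T-\tau)$.

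Let $0\le\eta\le\ell$. Since $\lambda_n\sigma+\eta^2/(4\sigma)\ge\eta k_n$, condition \eqref{H} gives
\begin{equation}\label{K}
|\langle\mathcal Ky,\phi_n\rangle|\le Ce^{-\eta k_n}e^{-(\ell^2-\eta^2)/(4\tau)}\|y\|_{L^2(Q)}\quad\text{if }y=0\text{ on }(0,T-\tau).
\end{equation}
Take $\eta=\ell$ and $\tau=T$. By Proposition \ref{reach}, $\mathcal K$ is bounded from $L^2(Q)$ into $\RR$, and the Fourier series of $\mathcal Ky$ converges in $\RR$.

\medskip\noindent\textbf{Step 2: the reachable set is closed in $\RR$.}
Let $y^v$ be the solution with $y_0=0$ and $u=\mathcal S^{-1}v$. Set
\[
\Lambda v=y^v(T)=\Gamma v+\mathcal Ky^v .
\]
The map $\Gamma:\UU\to\RR$ has a bounded right inverse $\Theta$, and $v\mapsto\mathcal Ky^v$ is compact. Thus $\Lambda\Theta$ is a compact perturbation of the identity of $\RR$, and its range is closed and of finite codimension. The larger subspace $\Lambda\UU$ is then closed as well.

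\medskip\noindent\textbf{Step 3: the reachable set is dense in $\RR$.}
Let $\vartheta\in\RR'$ vanish on $\Lambda\UU$, and put $c_n=\vartheta(\phi_n)$. By \eqref{Rnorm}, $|c_n|\le Ck_n^{1/2}e^{Lk_n}$. With the notation of Proposition \ref{UC}, we therefore have $\xi_+\le L<\ell$. Choose $\eta\in(\xi_+,\ell)$ so close to $\xi_+$ that $h=\ell^2-\eta^2$ satisfies $h+\xi_+^2>L^2$.

Let $v\in\UU$ be supported in $[\tau',\tau]$, where $0<\tau'<\tau\le T$. The Fourier series of $\Gamma v$ converges in $\RR$ by Proposition \ref{reach}, so
\begin{equation}\label{theta}
\vartheta(\Gamma v)=\int_0^T\langle v(\sigma),Z(\sigma)\rangle_\omega\,d\sigma .
\end{equation}
Moreover, $y^v=0$ on $(0,T-\tau)$. Since $\sum|c_n|e^{-\eta k_n}<\infty$, estimates \eqref{K} and \eqref{wp} yield
\[
|\vartheta(\Gamma v)|=|\vartheta(\mathcal Ky^v)|\le Ce^{-h/(4\tau)}\|v\|_{L^1(0,T;L^2(\omega))},
\]
with $C$ independent of $\tau'$ and $\tau$. By duality and the continuity of $Z$ on $(0,T]$, we get $\|Z(\tau)\|_\omega\le Ce^{-h/(4\tau)}$. Proposition \ref{UC} now gives $Z=0$. The functions $v$ used in \eqref{theta} are dense in $\UU$, so $\vartheta=0$. Hence $\Lambda\UU=\RR$.

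Finally, let $y^0$ be the uncontrolled solution with datum $y_0$. By linearity, $y_0$ can be steered to $0$ if and only if $y^0(T)\in\RR$. Since $\mathcal Ky^0\in\RR$, formula \eqref{yT} shows that this is equivalent to $p_b(0,A)y_0\in\RR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{rep}, the function $p_{b_I}(0,\cdot)$ satisfies the hypotheses of Theorem \ref{mult}. Together with Proposition \ref{onegap}, this shows that the condition for the gap $I$ is equivalent to null controllability from $\omega_I=(0,1)\setminus I$. Since $\omega\subset\omega_I$, each of these conditions is necessary.

Conversely, assume that they all hold, and fix $y_0\in H$. For each gap, let $y_I$ be a trajectory from $y_0$ to $0$ with a control $u_I$ supported in $\omega_I$. Choose functions $\chi_I\in C^\infty([0,1])$, constant near $0$ and near $1$, such that $\sum_I\chi_I=1$, $\chi_I=1$ near $I$, and $\chi_I=0$ near the other gaps. The memory term commutes with multiplication by $\chi_I$. Therefore $y=\sum_I\chi_Iy_I$ solves \eqref{P} with
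\[
u=\sum_I\big(\chi_Iu_I-\chi_I''y_I-2\chi_I'\partial_xy_I\big)\in L^2(Q),
\]
which vanishes on every gap. Clearly $y(0)=y_0$ and $y(T)=0$.

The last assertion follows because \eqref{crit} becomes stronger as $L$ increases, and $L(\omega)=\max_IL_I$.
\end{proof}

We now derive the consequences announced in the introduction. The first one concerns space-dependent kernels and arbitrary open control regions.

\begin{corollary}\label{cor1}
Let $\mu\le1/4$, let $\omega$ be any nonempty open subset of $(0,1)$, and let $\ell>L(\omega)$. Suppose that the bounded kernel $a$ satisfies, for all $\lambda\ge0$ and a.e. $(s,x)\in Q$,
\begin{equation}\label{H0}
\Big|\int_s^Te^{-\lambda(T-t)}a(t,s,x)\,dt\Big|\le Cm_\ell(T-s,\lambda).
\end{equation}
Then \eqref{P} is null controllable. This applies in each of the following cases:
\begin{enumerate}
\item[(a)] $|a(t,s,x)|\le Ce^{-\ell^2/(4(T-t))}$;
\item[(b)] $a(t,s,x)=\sin\big(\frac{\ell^2}{2(T-t)}\big)g(s,x)$, with $g$ measurable and $|g(s,x)|\le Ce^{-\ell^2/(4(T-s))}$.
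\end{enumerate}
\end{corollary}

\begin{proof}
By compactness there is a finite union of open intervals $\omega'\Subset\omega$ with $L(\omega')<\ell$. We apply Theorem \ref{main} to $\omega'$ with $b_I=0$. Then $p_{b_I}(t,\lambda)=e^{-\lambda(T-t)}$, so \eqref{H0} implies \eqref{H}, and the criterion is satisfied.

In case (a), \eqref{H0} is immediate. In case (b), put $\tau=T-s$. The function $\sigma\mapsto\exp(-\lambda\sigma+i\ell^2/(2\sigma))$ is holomorphic for $\sigma\neq0$ and bounded in the closed fourth quadrant. So its integral over $(0,\tau)$ can be computed along the segments from $0$ to $(1-i)\tau$ and from $(1-i)\tau$ to $\tau$. At $\sigma=(1-i)r$ its modulus is $e^{-\lambda r-\ell^2/(4r)}$. On the second segment its modulus is at most $e^{-\lambda\tau}$. Taking imaginary parts,
\[
\Big|\int_0^\tau e^{-\lambda\sigma}\sin\frac{\ell^2}{2\sigma}\,d\sigma\Big|\le\sqrt2\,T\,m_\ell(\tau,\lambda)+Te^{-\lambda\tau}.
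\]
Multiplication by $|g(s,x)|\le Ce^{-\ell^2/(4\tau)}$ gives \eqref{H0}.
\end{proof}

Condition \eqref{old} implies (a) with $\ell=1$, so the controllability results of \cite{AFS} follow. The oscillating example of the introduction is (b) with $\ell=\sqrt2$.

For space-independent kernels, the admissible majorants of product form can be found exactly.

\begin{corollary}\label{cor2}
Let $\mu$ and $\omega$ be as in Theorem \ref{main}, and $L=L(\omega)$. Let $w_0,w_1\in L^\infty(0,T)$ be nonnegative, and set $\hat w_i(\lambda)=\int_0^Te^{-\lambda\sigma}w_i(\sigma)\,d\sigma$. If
\begin{equation}\label{ww}
\sup_{K\ge1}\frac1K\int_0^K\kappa^2e^{2L\kappa}\hat w_0(\kappa^2)^2\,\hat w_1(\kappa^2)^2\,d\kappa<\infty,
\end{equation}
then \eqref{P} is null controllable for every kernel $b(t,s)$ with $|b(t,s)|\le Cw_0(s)w_1(T-t)$. If \eqref{ww} fails, it is not null controllable for $b(t,s)=w_0(s)w_1(T-t)$. In particular:
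\begin{enumerate}
\item[(a)] for $b=\exp\big(-\frac{\ell_0^2}{4s}-\frac{\ell_1^2}{4(T-t)}\big)$ with $\ell_0,\ell_1\ge0$, null controllability holds if and only if $\ell_0+\ell_1\ge L$;
\item[(b)] for $b=s^{-\beta}e^{-L^2/(4s)}$, and for $b=(T-t)^{-\beta}e^{-L^2/(4(T-t))}$, it holds if and only if $\beta\le5/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\lambda\ge0$ and write $p=p_b(\cdot,\lambda)$. Then
\begin{equation}\label{int}
p(r)=e^{-\lambda(T-r)}+\int_r^Te^{-\lambda(s-r)}\int_s^Tb(t,s)p(t)\,dt\,ds .
\end{equation}
Suppose that $|b|\le Cw_0(s)w_1(T-t)$, and let $Y(r)=\int_r^Tw_1(T-t)|p(t)|\,dt$. From \eqref{int} we get $|p(r)|\le e^{-\lambda(T-r)}+CY(r)$, and so $Y(r)\le\hat w_1(\lambda)+C\int_r^TY$. Gronwall's lemma gives $Y(0)\le C\hat w_1(\lambda)$. Using \eqref{int} again,
\[
|p(0)|\le e^{-\lambda T}+C\hat w_0(\lambda)\hat w_1(\lambda).
\]
If $b=w_0(s)w_1(T-t)$, all the Picard iterates for \eqref{int} are nonnegative. The first one gives
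\[
p(0)\ge\iint_{\substack{s,\sigma>0\\ s+\sigma<T}}e^{-\lambda(s+\sigma)}w_0(s)w_1(\sigma)\,ds\,d\sigma\ge\hat w_0(\lambda)\hat w_1(\lambda)-Ce^{-\lambda T}.
\]
The first two assertions now follow from Theorem \ref{main}.

For $w(\sigma)=\sigma^{-\beta}e^{-\ell^2/(4\sigma)}$ with $\ell>0$, Laplace's method shows that $\hat w(\kappa^2)$ is comparable to $\kappa^{\beta-3/2}e^{-\ell\kappa}$ as $\kappa\to\infty$. For $w=1$ it is comparable to $\kappa^{-2}$. So in (a) the integrand of \eqref{ww} behaves like a negative power of $\kappa$ times $e^{2(L-\ell_0-\ell_1)\kappa}$. In (b) it behaves like $\kappa^{2\beta-5}$.
\end{proof}

The choice $\ell_0=\ell_1=0$ shows that the failure of null controllability for the kernel $a=1$ (see \cite{GI,ZG}) persists for every $\mu\le1/4$. Our last result shows that an arbitrarily localized change of a convolution kernel removes this obstruction.

\begin{corollary}\label{cor3}
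Let $M_0\in L^\infty(0,T)$ and $0<\delta<T/2$. There is $M\in L^\infty(0,T)$, equal to $M_0$ on $(0,T-\delta)$, such that \eqref{P} with $a=M(t-s)$ is null controllable at time $T$ for every $\mu\le1/4$ and every nonempty open set $\omega$.
\end{corollary}

\begin{proof}
We may assume that $M_0=0$ on $(T-\delta,T)$. We look for $M=M_0+M_1$, with $M_1$ supported in $[T-\delta,T]$. Since $\delta<T/2$, we have $M_1*M_1=0$ on $(0,T)$. Hence, on this interval,
\[
M^{*j}=M_0^{*j}+jM_0^{*(j-1)}*M_1,\qquad j\ge2 .
\]
By Lemma \ref{transf}, $P(T,\cdot)$ vanishes a.e. on $(0,\delta)$ provided that, for a.e. $t\in(T-\delta,T)$,
\[
M_1(t)+\sum_{j\ge1}\frac{(T-t)^j}{j!}(M_0^{*j}*M_1)(t)=-\sum_{j\ge2}\frac{(T-t)^{j-1}}{j!}M_0^{*j}(t).
\]
This is a linear Volterra equation of the second kind with bounded kernel and bounded right-hand side, so it has a bounded solution. For this choice, \eqref{rep} gives $|p_M(0,\lambda)|\le Ce^{-\delta\lambda}$ for $\lambda\ge0$. Thus \eqref{crit} holds for every $L$, and we apply Theorem \ref{main} to an interval compactly contained in $\omega$.
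\end{proof}

\begin{remark}
By Corollary \ref{cor2}(a), the assumption $\ell>L(\omega)$ in Corollary \ref{cor1} cannot be relaxed to allow $\ell<L(\omega)$. The limiting case $\ell=L(\omega)$ is settled here only for space-independent kernels. We do not characterize the space-dependent kernels which fail to satisfy \eqref{H}.
\end{remark}

\end{document}
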